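# Limiting Privacy Breaches When the Prior Must Be Learned

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomization operator causes a privacy breach if its output makes an unlikely property of a record likely, or a likely property unlikely. Whether this happens depends on the distribution of the data, which is what the server is trying to learn. The standard way out is $\gamma$-amplification with constant $\gamma$, now called local differential privacy. We ask how much accuracy this gives away when data can be collected in rounds. Records are independent draws from an unknown distribution on a finite domain, each client answers once, and the server follows the protocol. We call a protocol breach-free if, for every distribution, with probability $1-\delta$ none of its operators causes a breach under that distribution.

We compare the two requirements through simulations that apply to every task. Up to polylogarithmic factors, a one-round $\gamma$-amplifying protocol with $N\ge\gamma$ clients can be made breach-free using $r$ rounds and $N\gamma^{1/(2^r-1)}$ clients. Conversely, if $\delta\le N^{-5}$, an $r$-round breach-free protocol with $N$ clients can be simulated by a 2-amplifying protocol with $rN^{2-2^{1-r}}$ clients, up to factors polylogarithmic in $N$ and the domain size. Both exponents are optimal for every fixed $r$, the first at $N=\gamma$. Under the same conditions, and with polylogarithmically many rounds, avoiding breaches is equivalent to $N$-amplification. Up to logarithmic factors, the lowest discoverable frequency of an attribute is $N^{-(1-2^{-r})}$. It falls from $N^{-1/2}$ to the non-private rate $1/N$ in about $\log\log N$ rounds.

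## 1. INTRODUCTION

In the randomization approach to data mining, each client perturbs its record and the server recovers aggregate information from the answers. Evfimievski, Gehrke and Srikant [7] proposed to judge such a scheme by its $\rho_1$-to-$\rho_2$ privacy breaches, and asked which operators are most accurate at a prescribed breach level. A breach compares the posterior of a record with its prior, and the prior is unknown when the operator is chosen. They therefore introduced amplification, a sufficient condition that does not mention the prior.

This paper studies their question with the original requirement in place of the sufficient condition. The server does not have to commit to all of its operators in advance. Early answers tell it something about the prior, and this may allow it to ask later clients more informative questions. We determine how much each additional round can gain.

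**Amplification.** A $\gamma$-amplifying operator is a $(\ln\gamma)$-locally differentially private randomizer. For a single fixed operator that must avoid breaches under all priors, amplification is also necessary [4]. With constant $\gamma$, the model is polynomially equivalent to statistical queries [12]. It cannot detect frequencies much below $N^{-1/2}$, however many rounds are used [6], and the same square-root behavior appears in the charts of [7]. Values of $\gamma$ close to $N$ remove this barrier, but on their own they do not exclude breaches. Such values can be justified by a trusted shuffler [5, 8]. We use no trusted party.

**Prior-Dependent Privacy.** Knowledge of the prior is known to help. Retention-replacement perturbation limits breaches when the replacing distribution is comparable to the prior [1], and the publishing scheme of [16] assumes bounded priors. Local information privacy [11] and pointwise maximal leakage [17] are also defined relative to a prior. The closest work is by Grosse et al., who design operators for a confidence set built from available unperturbed samples [9], or for priors that are bounded below [10]. In our setting nothing is assumed about the prior, and everything learned about it must itself be learned without a breach. To our knowledge, the power of this model has not been characterized before.

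**Borrowed Techniques.** Our basic operator combines retention-replacement [1] with local hashing [3, 18]. Simulating local randomizers by rejection sampling goes back to [12]. Poisson processes of candidates are used in [13, 14], and random thresholds with coarse estimates in [2]. The exponents $1-2^{-j}$ resemble the schedules of batched bandits [15], and our change of measure is a standard $\chi^2$ argument as in [6].

**Paper Outline.** Section 2 fixes the model and lists the results. Section 3 defines breach-free protocols. Section 4 shows how to answer one kind of query without breaches, and Section 5 reduces general protocols to such queries. Section 6 proves the two simulations and their optimality. Section 7 lists what remains open.

## 2. OVERVIEW

### 2.1 Basic Notions

**The Model.** Clients hold independent records drawn from a distribution $p$ on a finite set $V$. A *protocol* proceeds in rounds. In each round the server uses public coins and the earlier answers to choose a number of new clients and an operator for each. Each chosen client applies its operator once and sends the result. The *transcript* consists of the coins and the answers. Bounds on the numbers of clients and rounds hold for every transcript. Empty rounds can be skipped, so we assume there are no more rounds than clients.

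**Randomization.** An operator $R$ has a finite output set and transition probabilities $R[x\to y]$. Its output distribution and the posterior after seeing $y$ are

$$pR(y)=\sum_x p(x)\,R[x\to y],\qquad p_y(x)=\frac{p(x)\,R[x\to y]}{pR(y)}.$$

The operator is *$\gamma$-amplifying* if $R[x_1\to y]\le\gamma\,R[x_2\to y]$ for all $x_1,x_2,y$. A protocol is $\gamma$-amplifying if every operator it can issue is. We take $\gamma\ge2$ to be an integer.

**Assumptions.** The server follows the protocol. As in [7], privacy is measured against an observer who knows $p$, although the protocol does not know it. Since each client answers once and records are independent, the posterior of a record given the whole transcript is $p_y$, where $y$ is that client's answer. The levels $0<\rho_1<\rho_2<1$ are fixed, and constants may depend on them.

**Simulation.** One protocol *simulates* another *with error $\beta$* if, for every $p$, it outputs a transcript whose law is within total variation distance $\beta$ of the other's transcript. It then solves every task that the other solves, with the success probability reduced by at most $\beta$. The notation $\tilde O$ hides factors polylogarithmic in the parameters of the statement. Any dependence on $|V|$ is mentioned explicitly.

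### 2.2 Contributions

**From Amplification to No Breaches.** A $\gamma$-amplifying protocol with $N$ clients and $T$ rounds can be simulated without breaches in $rT$ rounds by

$$\tilde O\big((N+T\gamma)\,\gamma^{1/(2^r-1)}\big)$$

clients, whatever the size of the domain (Statement 5). With $r\approx\log_2\log_2\gamma$, the last factor is at most 2. Thus a one-round algorithm designed for $\gamma=N$ can be run without breaches at polylogarithmic overhead.

**From No Breaches to Amplification.** An $r$-round breach-free protocol with $N$ clients and failure probability $\delta\le N^{-5}$ can be simulated by an $r$-round $\gamma$-amplifying protocol with

$$\tilde O\big(r\,(N+N^{2-2^{1-r}}/\gamma)\big)$$

clients, where powers of $\log|V|$ are hidden (Statement 7). The gain over constant amplification is therefore at most quadratic for polylogarithmically many rounds, and at most cubic for any number of rounds.

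**Optimality.** A single task, detecting a rare attribute, shows that both exponents are optimal for every fixed $r$ (Statement 8). For the first simulation this holds at $T=1$ and $N=\Theta(\gamma)$. Some dependence on $|V|$ in the second simulation is unavoidable (Statement 9).

**Itemset Mining.** For fixed transaction size, itemsets of support $s$ can be separated from those of support $s/4$ without breaches using $\tilde O(1/s)$ clients (Corollary 2). Constant amplification needs $\Omega(1/s^2)$.

## 3. BREACH-FREE PROTOCOLS

**Definition 1.** *An operator $R$ causes a* breach under $p$ *if there are a property $Q\subseteq V$ and an output $y$ with $pR(y)>0$ such that either*

- $p(Q)\le\rho_1$ *and* $p_y(Q)\ge\rho_2$ *(an upward breach), or*
- $p(Q)\ge\rho_2$ *and* $p_y(Q)\le\rho_1$ *(a downward breach).*

*A protocol is* $\delta$-breach-free *if, for every $p$, a run on data from $p$ issues an operator that causes a breach under $p$ with probability at most $\delta$.*

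The first part is the definition of [7]. The number $\delta$ bounds the chance that even one client is at risk, for even one possible output. Our lower bounds use only upward breaches. Our protocols satisfy a stronger condition.

**Definition 2.** *An operator $R$ is* $\lambda$-safe for $p$ *if $R[x\to y]\ge(1-\lambda)\,pR(y)$ for all $x,y$. A protocol is* $(\lambda,\delta)$-safe *if, for every $p$, all its operators are $\lambda$-safe for $p$ with probability at least $1-\delta$.*

**Statement 1.** *Let $R$ be $\lambda$-safe for $p$, and let $pR(y)>0$.*

1. *Every property satisfies $|p_y(Q)-p(Q)|\le\lambda$. So there is no breach if $\lambda<\rho_2-\rho_1$.*
2. *$R$ is $H\lambda$-safe for every distribution $\tilde p\le Hp$.*
3. *$KL(p\,\|\,p_y)\le\ln\frac1{1-\lambda}$. If $R$ is $\gamma$-amplifying, then also $KL(p_y\,\|\,p)\le\lambda\ln(\gamma/\lambda)$.*

*Proof.* We have $p_y\ge(1-\lambda)p$, so $p_y=(1-\lambda)p+\lambda p'$ for some distribution $p'$. This gives part 1 and the first half of part 3. Amplification gives $p'\le(\gamma/\lambda)p$, and the second half follows by convexity.

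For part 2, the function $R[x\to y]-(1-\lambda)pR(y)$ is nonnegative and has mean $\lambda\,pR(y)$ under $p$. Hence $\tilde pR(y)\le(1-\lambda+H\lambda)\,pR(y)$. Since $H\ge1$, we have $(1-\lambda)/(1-\lambda+H\lambda)\ge1-H\lambda$. □

Part 2 covers bounded background knowledge, such as knowing that the record has some property of probability at least $1/H$. Unlike constant amplification, safety does not cover arbitrary background knowledge. Part 3 bounds the two worst-case information measures of [7].

**Example 1.** Let $x\in\{0,1\}$, and suppose the server knows that $p(1)\le t$. It asks each client to say "yes" with probability $(t+\lambda x)/(1+t)$. This operator is $\lambda$-safe, although its amplification is $1+\lambda/t$. From $n$ answers the server estimates $p(1)$ to within about $\sqrt{t/n}/\lambda$. If the attribute is very rare and $\lambda$ is constant, successive rounds lower $t$ from $1$ to about $n^{-1/2}$, then $n^{-3/4}$, and so on.

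We shall see that this process extends to arbitrary protocols, and that no protocol can run it faster.

## 4. THRESHOLD QUERIES

**Definition 3.** *A* cell family *is a finite family of functions $\varphi_c:V\to[0,1]$ with $\sum_c\varphi_c(x)\le1$ for all $x$. The* mass *of cell $c$ is $\mu_c=\mathbf E_{x\sim p}\,\varphi_c(x)$.*

*A* ramp *is a nondecreasing 2-Lipschitz function $g:[0,\infty)\to[0,1]$ that equals 0 on $[0,\frac12]$ and 1 on $[2,\infty)$.*

*A protocol answers* threshold queries *with $K$ cells, resolution $\tau$ and error $\varepsilon$ if there is a ramp $g$ with the following property. For every $p$ and every family of at most $K$ cells, the protocol outputs one bit per cell, and the law of these bits is within $\varepsilon$ of independent bits with means $g(\mu_c/\tau)$.*

It is important that the bits are independent and that the same $g$ serves all cells and all families.

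### 4.1 Polls

A *poll* has parameters $n$, $B\ge2$, $a>0$ and $0<\lambda\le\frac12$. Put $Z=1+aB$. The server draws $n'$ from the Poisson distribution with mean $n/2$ and calls $\min(n',n)$ clients. Each client gets its own public, uniformly random map $h$ from cells to buckets $\{1,\dots,B\}$, and uses the operator

$$R[x\to b]=\frac1Z\Big(a+\lambda\sum_{h(c)=b}\varphi_c(x)\Big),\qquad R[x\to\bot]=\frac1Z\Big(1-\lambda\sum_c\varphi_c(x)\Big).\tag{1}$$

This operator is always $\max(2,\,1+\lambda/a)$-amplifying. It is $\lambda$-safe for $p$ whenever the total mass of every bucket is at most $a$. Indeed, in that case $pR(b)\le(1+\lambda)a/Z$, while $pR(\bot)\le1/Z$ always holds.

For an answer $b$, the server records the set $h^{-1}(b)$. For each answer $\bot$, and for each of the $n-\min(n',n)$ unused slots, it records a *blank*: a random set containing each cell independently with probability $1/B$. If $n_c$ of the $n$ recorded sets contain $c$, the estimate of $\mu_c$ is

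$$\hat\mu_c=\frac{n_c-n/B}{w\,(1-1/B)},\qquad w=\frac{n\lambda}{2Z}.$$

**Lemma 1.** *Let $\ell\ge1$ and $n\ge6\ell$. There are random variables $Y_\mu$, $\mu\ge0$, whose laws depend only on $\mu$ and the parameters of the poll, such that:*

1. *The law of $(\hat\mu_c)_c$ is within $e^{-\ell}$ of that of independent copies of the $Y_{\mu_c}$.*
2. *For $\mu\le\mu'$ there is a coupling with $Y_\mu\le Y_{\mu'}$ and $\mathbf E[Y_{\mu'}-Y_\mu]\le\mu'-\mu$.*
3. *For $\mu\le1$, with probability at least $1-5e^{-\ell}$,*

$$|Y_\mu-\mu|\le C_0\,\frac Z\lambda\left(\sqrt{\frac{\ell\,(\mu+1/B)}{n}}+\frac\ell n\right),\tag{2}$$

*where $C_0$ is an absolute constant.*

See Appendix A.1 for the proof.

### 4.2 Answering Queries

**Statement 2.** *Let $\tau\le\frac14$ and $\varepsilon,\lambda\le\frac12$. Threshold queries with $K$ cells, resolution $\tau$ and error $\varepsilon$ can be answered in either of two ways:*

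1. *by a one-round $\gamma$-amplifying protocol with $O\big(\log(K/\varepsilon)\,(1/\tau+1/(\gamma\tau^2))\big)$ clients;*
2. *by an $r$-round protocol that is $(\lambda,\varepsilon)$-safe and $(1/\tau)$-amplifying, with $O\big(r\ell^3\lambda^{-2}\,\tau^{-1-1/(2^r-1)}\big)$ clients, where $\ell=O(\log(rK/(\varepsilon\lambda\tau)))$.*

*Proof.* Both protocols end with a poll and then round its estimates. The bit of cell $c$ is 1 with probability $\psi(\hat\mu_c/\tau)$, where $\psi(z)=\min(1,\max(0,z-\frac34))$.

Suppose that the right side of (2) is at most $\tau/4$ for $\mu\le2\tau$, and that $\varepsilon':=5e^{-\ell}\le\frac14$. By Lemma 1, the function $\tilde g(s)=\mathbf E\,\psi(Y_{s\tau}/\tau)$ is nondecreasing and 1-Lipschitz, with $\tilde g(\frac12)\le\varepsilon'$ and $\tilde g(2)\ge1-\varepsilon'$. Clipping $(\tilde g-\varepsilon')/(1-2\varepsilon')$ to $[0,1]$ gives a ramp $g$ with $|g-\tilde g|\le\varepsilon'$. So the rounded bits are within $(5K+1)e^{-\ell}$ of independent bits with means $g(\mu_c/\tau)$.

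For part 1, use one poll with $B=\gamma$, $a=1/\gamma$, $\lambda=\frac12$ and $\ell=\ln(20K/\varepsilon)$. Then $Z=2$, the operator is $\gamma$-amplifying, and the stated number of clients makes (2) at most $\tau/4$.

For part 2, put

$$\sigma=(4\tau)^{2^r/(2^r-1)},\qquad t_j=\sigma^{1-2^{-j}},\qquad n=\lceil C_1\ell^3/(\lambda^2\sigma)\rceil .$$

Then $1=t_0\ge t_1\ge\dots\ge t_r=4\tau\ge\sigma$ and $t_j^2=\sigma t_{j-1}$. We maintain a set of surviving cells, initially all of them, whose masses before round $j$ are at most $t_{j-1}$. In round $j$ we poll the surviving cells with $B=\lceil2/t_{j-1}\rceil$ and $a=2\ell t_{j-1}$. This gives $Z\le7\ell$. It also gives $a\ge8\tau$, so the operator is $(1/\tau)$-amplifying.

*Safety.* The mass $m$ of a bucket is a sum of independent terms in $[0,t_{j-1}]$, with mean at most $t_{j-1}/2$. Hence $\mathbf E\,e^{m/t_{j-1}}\le e^{(e-1)/2}\le e$, and $\mathbf P[m>a]\le e^{1-2\ell}\le e^{-\ell}$. All operators of the round are therefore $\lambda$-safe, except with probability $nBe^{-\ell}$.

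*Accuracy.* For $\mu\le t_{j-1}$, the right side of (2) is $O(\sqrt{\sigma t_{j-1}/C_1}+\sigma/C_1)$. This is at most $t_j/16$ for a large enough constant $C_1$. After each round $j<r$ we remove the cells with $\hat\mu_c>\frac34t_j$ and give them the bit 1. Except with probability $(5K+1)e^{-\ell}$, the survivors have mass at most $t_j$. The removed cells then have mass above $t_j/2\ge2\tau$, where every ramp equals 1.

In round $r$ the error bound is $t_r/16=\tau/4$, and we round the estimates of the survivors as above. The resulting ramp depends only on the parameters of the last poll, which are fixed in advance. All error terms add up to $O(r(K+\ell^3\lambda^{-2}\tau^{-3}))\,e^{-\ell}$, which is at most $\varepsilon$ for a suitable $\ell$ of the stated order. □

## 5. SIMULATION BY THRESHOLD QUERIES

A threshold query locates a mass only up to a constant factor. Nevertheless, one query is enough to produce almost exact answers for $\gamma$ different operators at once. The reason is that a ramp applied at a uniformly distributed scale responds linearly:

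$$\int_0^\infty g(\theta/u)\,du=\theta\,I,\qquad I=\int_0^2g(1/v)\,dv\in[\tfrac12,2].\tag{3}$$

The operators need not be amplifying. A weaker, distribution-dependent condition suffices.

**Definition 4.** *The* $\gamma$-exposure *of $R$ under $p$ is*

$$\xi_\gamma(R,p)=\mathbf P\big[R[X\to Y]>\gamma\,pR(Y)\big],\qquad X\sim p,\quad Y=R(X).$$

*The $\gamma$-exposure $\Xi_\gamma(\Pi,p)$ of a protocol $\Pi$ is the expected sum of $\xi_\gamma(R,p)$ over its clients.*

**Statement 3.** *Let $R_1,\dots,R_k$ be operators with $k\le\gamma$, and let $p_*$ be a known distribution. Let $\Lambda\ge1$, $\varepsilon\le\frac12$ and $\kappa=2\ln(8\gamma/\varepsilon)$. There is a procedure that asks at most one threshold query, with*

$$1/\tau=O(\gamma\log^2(\gamma\Lambda/\varepsilon)),\qquad K=\lceil16\gamma\kappa\Lambda/\varepsilon\rceil,$$

*and outputs $(y_1,\dots,y_k)$. Suppose that $pR_i\le\Lambda\,p_*R_i$ for all $i$, and that the query is answered without error for some ramp. Then the law of the output is within*

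$$\varepsilon+8\kappa\sum_i\xi_\gamma(R_i,p)$$

*of the product of the distributions $pR_i$.*

*Proof.* Let $q_i=p_*R_i$. We ignore outputs with $q_i(y)=0$, since they have probability zero under $p$. Put

$$L_{iy}(x)=\frac{R_i[x\to y]}{q_i(y)},\qquad \theta_{iy}=\mathbf E_p\,L_{iy}=\frac{pR_i(y)}{q_i(y)}\le\Lambda .$$

Set $u_0=\varepsilon/(8\gamma\kappa)$, $\nu=2\ln(96\gamma^2\kappa/\varepsilon)$ and $M=2\gamma\,(\kappa\ln(2\Lambda/u_0)+\nu)$.

*The procedure.* Draw *candidates* $c=(i,y,u)$ from a Poisson process with intensity $\kappa\,q_i(y)\,du$ on $u_0\le u\le2\Lambda$. If there are more than $K$, give up and output anything. By Markov's inequality this has probability at most $\varepsilon/8$. Define

$$f_c(x)=\min\big(L_{iy}(x)/u,\;2\gamma\big),\qquad F(x)=\sum_cf_c(x),\qquad \mathcal O=\{x:F(x)>M\}.$$

Ask the query with resolution $\tau=1/M$ and cells $\varphi_c(x)=f_c(x)\,\mathbf 1[x\notin\mathcal O]/M$. Call a candidate *accepted* if its bit is 1. For each $i$, output the $y$ of a uniformly chosen accepted candidate with first coordinate $i$, or anything if there is none. Given the candidates, $c$ is accepted independently with probability $g(s_c)$, where

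$$s_c=\mathbf E_p\big[f_c(x)\,\mathbf 1[x\notin\mathcal O]\big].$$

*An ideal experiment.* Suppose instead that $u$ ranges over $(0,2\Lambda]$, and that $c$ is accepted with probability $g(s_c^*)$, where $s^*_c=\theta_{iy}/u$. Note that $g(\theta_{iy}/u)=0$ for $u\ge2\Lambda$. By the marking theorem and (3), the numbers of accepted candidates with label $(i,y)$ are independent Poisson variables with means $\kappa I\,pR_i(y)$.

Every $i$ has an accepted candidate, except with probability $\gamma e^{-\kappa/2}=\varepsilon/8$. Given this event, the outputs are independent with laws exactly $pR_i$. A candidate with $u<u_0$ exists with probability at most $\gamma\kappa u_0=\varepsilon/8$. It remains to bound the expectation of

$$\Delta=\sum_{c:\,u\ge u_0}|g(s_c^*)-g(s_c)|,$$

since $\mathbf E\Delta$ bounds the probability that coupled acceptance bits differ.

*Overload is rare.* Fix $x$. Since $\sum_yq_i(y)L_{iy}(x)\le1$, we have $\mathbf E F(x)\le\gamma\kappa\ln(2\Lambda/u_0)$. Every term of $F(x)$ is at most $2\gamma$. The exponential formula for Poisson sums gives

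$$\mathbf E\,e^{F(x)/2\gamma}\le\exp\big((e-1)\,\mathbf EF(x)/2\gamma\big)\le\exp\big(\kappa\ln(2\Lambda/u_0)\big).$$

Hence $\mathbf P[x\in\mathcal O]\le e^{-\nu}$.

*Clipping changes little.* We always have $s_c\le s_c^*$. So only candidates with $s_c^*>\frac12$ contribute to $\Delta$, and we call these *relevant*. The expected number of relevant candidates with label $(i,y)$ is at most $2\kappa\,pR_i(y)$.

Take a relevant $c$, and put $s'=\min(s_c^*,2)$, so that $g(s')=g(s_c^*)$. Let $E_{iy}=\{x:L_{iy}(x)>\gamma\theta_{iy}\}$, and let $e_{iy}$ be the posterior probability of $E_{iy}$ given that $R_i$ outputs $y$. Outside $E_{iy}$ we have $f_c\ge s'L_{iy}/\theta_{iy}$. The function $L_{iy}/\theta_{iy}$ is the density of the posterior with respect to $p$, and it is at most $\gamma$ outside $E_{iy}$. Therefore

$$s_c\ge s'\big(1-e_{iy}-\gamma\,p(\mathcal O)\big),\qquad\text{and so}\qquad g(s_c^*)-g(s_c)\le4\big(e_{iy}+\gamma\,p(\mathcal O)\big).$$

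By definition, $\sum_ypR_i(y)\,e_{iy}=\xi_\gamma(R_i,p)$. So the terms $4e_{iy}$ contribute at most $8\kappa\sum_i\xi_\gamma(R_i,p)$ to $\mathbf E\Delta$.

The number $D$ of relevant candidates is Poisson with mean at most $2\gamma\kappa$, so $\sqrt{\mathbf ED^2}\le3\gamma\kappa$. By the Cauchy–Schwarz inequality, the remaining terms contribute at most

$$4\gamma\sum_xp(x)\,\mathbf E\big[D\,\mathbf 1[x\in\mathcal O]\big]\le12\gamma^2\kappa\,e^{-\nu/2}=\varepsilon/8 .$$

Adding the four terms $\varepsilon/8$ to the exposure term proves the statement. □

**Statement 4.** *Let $\Pi$ have $N$ clients and $T$ rounds, and let $\beta\le\frac12$. Suppose $pR\le\Lambda\,p_*R$ for every $p$ and every operator $R$ of $\Pi$. Then a transcript of $\Pi$ can be generated from at most $\min(N,\,N/\gamma+T)$ threshold queries, asked in $T$ batches, with*

$$1/\tau=O(\gamma\log^2(N\gamma\Lambda/\beta)),\qquad\log K=O(\log(N\gamma\Lambda/\beta)).$$

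*If each query is answered with error $\beta/(2N)$ by new clients, then under $p$ the transcript has error at most*

$$\beta+O(\log(N\gamma/\beta))\cdot\Xi_\gamma(\Pi,p).$$

*Proof.* Run the server of $\Pi$. In each round, split its operators into as few groups of size at most $\gamma$ as possible. Apply Statement 3 independently to each group, with $\varepsilon=\beta/(2N)$. There are at most $\min(N,N/\gamma+T)$ groups in all.

Couple the real and simulated runs round by round. The probability that they separate is at most the expectation, over the real run, of the sum of the errors of the groups. This is at most $2N\varepsilon+8\kappa\,\Xi_\gamma(\Pi,p)$. □

## 6. THE VALUE OF EACH ROUND

### 6.1 From Amplification to No Breaches

**Statement 5.** *Let $\Pi$ be a $\gamma$-amplifying protocol with $N$ clients and $T$ rounds. For all $r\ge1$ and $\lambda,\delta\le\frac12$, there is a $(\lambda,\delta)$-safe protocol that simulates $\Pi$ with error $\delta$. It has at most $rT$ rounds and*

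$$\tilde O\big((N+T\gamma)\,\gamma^{1/(2^r-1)}/\lambda^2\big)$$

*clients, and it is $\tilde O(\gamma)$-amplifying. The bounds do not depend on $|V|$.*

*Proof.* Take any $p_*$. Amplification gives $pR\le\gamma\,p_*R$ and $\Xi_\gamma(\Pi,p)=0$. Apply Statement 4 with $\Lambda=\gamma$ and $\beta=\delta$, and answer the queries of each batch in parallel by Statement 2(2). We may assume $r\le1+\lceil\log_2\log_2\gamma\rceil$, because at that value $\gamma^{1/(2^r-1)}\le2$ already. Each of the at most $N$ queries is answered safely, except with probability $\delta/(2N)$. □

The simulation keeps nearly the amplification guarantee of $\Pi$. That guarantee holds with certainty and against any background knowledge.

### 6.2 From No Breaches to Amplification

A breach-free protocol must also be breach-free for every distribution that it cannot yet tell from the true one. We exploit this by planting a small atom. Fix $p$ and $x\in V$, and let $p^\eta$ be the distribution that draws $x$ with probability $\eta$ and otherwise draws from $p$. Write $\mathbf P$ and $\mathbf P^\eta$ for runs on data from $p$ and $p^\eta$. Call $R$ *$\gamma$-tame* if $R[x\to y]\le\gamma\,pR(y)$ for all $y$.

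**Lemma 2.** *Let $\eta\le\frac12$ and $8N\eta^2\gamma\le1$. Let $E$ be an event determined by the public coins and the answers in the first $j$ rounds of a protocol with $N$ clients. If all operators of these rounds are $\gamma$-tame on $E$, then $\mathbf P[E]\le1.14\sqrt{\mathbf P^\eta[E]}$.*

*Proof.* For a $\gamma$-tame operator, put $q=pR$, $v=R[x\to\cdot]$ and $q^\eta=(1-\eta)q+\eta v$. Then

$$\sum_y\frac{q(y)^2}{q^\eta(y)}=1+\eta^2\sum_y\frac{(v(y)-q(y))^2}{q^\eta(y)}\le1+2\eta^2\sum_y\frac{v(y)^2}{q(y)}\le1+2\eta^2\gamma .$$

Let $W$ be the likelihood ratio of $\mathbf P$ to $\mathbf P^\eta$ on the first $j$ rounds. Let $A$ be the event that all their operators are $\gamma$-tame. Conditioning on one client at a time gives

$$\mathbf E^\eta[W^2\mathbf 1_A]\le(1+2\eta^2\gamma)^N\le e^{1/4}.$$

Now apply the Cauchy–Schwarz inequality to $\mathbf P[E]=\mathbf E^\eta[W\mathbf 1_A\mathbf 1_E]$, and note that $e^{1/8}<1.14$. □

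Define

$$G=\frac8{\rho_1(1-\rho_2)^2},\qquad\gamma_j=G\,N^{1-2^{1-j}}\quad(j\ge1),\qquad\eta_j=\frac1{(1-\rho_2)\,\gamma_{j+1}}\quad(j\ge0).$$

The $\gamma_j$ are nondecreasing, and $\eta_j\le\rho_1/8$. For $j\ge1$, the identity $\gamma_{j+1}^2=GN\gamma_j$ gives $8N\eta_j^2\gamma_j\le1$.

**Statement 6.** *Let $\Pi$ be $\delta$-breach-free, with $N$ clients and $r$ rounds. Fix any $p$ and $x$. With $\mathbf P$-probability at least $1-1.14\,r\sqrt\delta$, for every $j$, all operators of round $j$ are $\gamma_j$-tame.*

*Proof.* We first show that an operator with no upward breach under $p^{\eta_j}$ is $\gamma_{j+1}$-tame. Write $\eta=\eta_j$.

If $p^\eta(x)>\rho_1$, then $p(x)\ge\rho_1-\eta\ge\eta$. So $R[x\to y]\le pR(y)/\eta$ for every operator.

Otherwise the property "$X=x$" has prior at most $\rho_1$, so its posterior must stay below $\rho_2$. This implies, for every $y$,

$$\eta\,R[x\to y]\le\rho_2\big((1-\eta)\,pR(y)+\eta\,R[x\to y]\big).$$

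In both cases $R[x\to y]\le pR(y)/((1-\rho_2)\eta)=\gamma_{j+1}\,pR(y)$.

For $0\le j<r$, let $E_j$ be the event that round $j+1$ is the first to violate the conclusion. On $E_j$, some operator causes a breach under $p^{\eta_j}$. Since $\Pi$ is breach-free for that distribution too, $\mathbf P^{\eta_j}[E_j]\le\delta$.

The event $E_0$ depends only on coins, so $\mathbf P[E_0]\le\delta$. For $j\ge1$, the event $E_j$ is determined by the coins and the first $j$ rounds, and on it their operators are $\gamma_j$-tame. Lemma 2 gives $\mathbf P[E_j]\le1.14\sqrt\delta$. Sum over $j$. □

Statement 6 does not say that the operators are amplifying. It holds for each $x$ separately, and it refers to the unknown distribution $pR$. This is why Section 5 works with exposure.

**Statement 7.** *Let $\Pi$ be $\delta$-breach-free, with $N$ clients and $r$ rounds. For all $\gamma\ge2$ and $\beta\le\frac12$, there is an $r$-round $\gamma$-amplifying protocol with*

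$$\tilde O\big(r\,(N+N^{2-2^{1-r}}/\gamma)\big)$$

*clients that simulates $\Pi$ with error $\beta+O(rN\sqrt\delta\,\log(N/\beta))$. Here $\tilde O$ also hides powers of $\log|V|$.*

*Proof.* Let $\Gamma=\lceil\gamma_r\rceil=O(N^{1-2^{1-r}})$. A client's record is independent of the operator that the client receives. Averaging Statement 6 over $x\sim p$ and summing over clients gives

$$\Xi_\Gamma(\Pi,p)\le1.14\,rN\sqrt\delta .$$

Apply Statement 4 with exposure level $\Gamma$, uniform $p_*$ and $\Lambda=|V|$. Answer its at most $N/\Gamma+r$ queries by Statement 2(1). Each takes one round and $\tilde O(\Gamma+\Gamma^2/\gamma)$ clients. The total is $\tilde O((N+r\Gamma)(1+\Gamma/\gamma))$, and $\Gamma=O(N)$. □

This simulation need not be computationally efficient. For $\delta\le N^{-5}$, its error is $\beta+o(1)$ for every $r\le N$.

**Corollary 1.** *Let $\delta\le N^{-5}$, and consider protocols with $N$ clients and polylogarithmically many rounds. The $\delta$-breach-free protocols and the $N$-amplifying protocols simulate each other with error $o(1)$. The number of clients grows by a factor polylogarithmic in $N$, $|V|$ and $1/\delta$, and the number of rounds by a factor $O(\log\log N)$.*

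*Proof.* Use Statements 5 and 7 with $\gamma=N$, $\lambda=(\rho_2-\rho_1)/2$ and $\beta=1/N$. □

With any number of rounds, Statement 7 gives a 2-amplifying simulation with $\tilde O(N^3)$ clients. So superpolynomial lower bounds for local privacy carry over. For example, learning parities on $d$ bits with constant amplification takes $2^{\Omega(d)}$ clients [12]. The same is therefore true of $N^{-5}$-breach-free protocols.

### 6.3 Optimality

Let $V=\{0,1\}$. A protocol *detects frequency $s$* if it distinguishes $p(1)=0$ from $p(1)=s$, being correct with probability at least $\frac34$ in each case.

**Statement 8.** *Let $s\le\frac12$ and $r\ge1$.*

1. *Frequency $s$ is detected by a one-round $\gamma$-amplifying protocol with $O(1/s+1/(\gamma s^2))$ clients. Every $\gamma$-amplifying protocol, with any number of rounds, needs at least $1/(8\gamma s^2)$.*
2. *Let $\delta\le1/(64r^2)$. Frequency $s$ is detected by an $r$-round $\delta$-breach-free protocol with $\tilde O(s^{-1-1/(2^r-1)})$ clients. Every such protocol needs $\Omega(s^{-1-1/(2^r-1)})$.*

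*Proof.* For the upper bounds, apply Statement 2 to the single cell $\varphi(x)=x$, with $\tau=s/2$.

For the lower bounds, let $p$ be the point mass at 0 and plant the atom $x=1$. Let $E$ be the event that the protocol reports frequency zero. Then $\mathbf P[E]\ge\frac34$ and $\mathbf P^s[E]\le\frac14$.

Every $\gamma$-amplifying operator is $\gamma$-tame. If $8N\gamma s^2\le1$, then Lemma 2 gives $\mathbf P[E]\le0.57$, a contradiction.

For a breach-free protocol, suppose $s\le\eta_r$. Apply Lemma 2 to the intersection of $E$ with the event of Statement 6. This gives

$$\mathbf P[E]\le1.14\,r\sqrt\delta+0.57<\tfrac34,$$

again a contradiction. Hence $s>\eta_r=\Omega(N^{-(1-2^{-r})})$, which rearranges to the claim. □

This shows that both simulations have optimal exponents, for simulation error at most a small constant.

- Take $s=1/\gamma$. One round of $O(\gamma)$ clients with $\gamma$-amplifying operators detects $s$, while $r$ breach-free rounds need $\Omega(\gamma\cdot\gamma^{1/(2^r-1)})$ clients. This matches Statement 5. It also shows that $(1-o(1))\log_2\log_2\gamma$ rounds are needed for polylogarithmic overhead.
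- With $N$ clients, $r$ breach-free rounds detect $s=\tilde O(N^{-(1-2^{-r})})$. Amplifying protocols then need $N^{2-2^{1-r}}/\gamma$ clients, up to logarithmic factors. This matches Statement 7 for every fixed $r$.

The dependence on $|V|$ in Statement 7 cannot be dropped.

**Statement 9.** *Let $V=\{0,1\}^d$ with $d\ge4$, and let $\delta\le\frac12$. There is a $\delta$-breach-free protocol with $O(\log^2(d/\delta))$ clients that outputs $x^*$ with probability $1-\delta$ whenever $p$ is a point mass at $x^*$. A $\gamma$-amplifying protocol that does so with probability $\frac12$ needs $\Omega(d/\log\gamma)$ clients.*

See Appendix A.2 for the proof.

### 6.4 Itemset Mining

Let records be transactions of $m$ items from a set $\mathcal I$. The *support* of an itemset is the probability that a transaction drawn from $p$ contains it.

**Corollary 2.** *Let $1\le k\le m$, $b=\binom mk$ and $s,\lambda,\delta\le\frac12$. There is an $r$-round $(\lambda,\delta)$-safe protocol with*

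$$\tilde O\big((b/s)^{1+1/(2^r-1)}/\lambda^2\big)$$

*clients that, with probability $1-\delta$, lists every $k$-itemset of support at least $s$ and none of support at most $s/4$. Here $\tilde O$ also hides powers of $k\log|\mathcal I|$.*

*Proof.* Give each $k$-itemset $A$ the cell $\varphi_A(t)=\mathbf 1[A\subseteq t]/b$. Apply Statement 2(2) with $\tau=s/(2b)$. □

With $r\approx\log_2\log_2(b/s)$, this is $\tilde O(b/(\lambda^2s))$ clients. Even a server that sees the raw transactions needs $\Omega(1/s)$.

Supports can be estimated too. Apply Statement 5 to one poll with $n=B=N$, $a=1/N$ and retention parameter $\frac12$, which is $N$-amplifying. By Lemma 1, a safe protocol with $\tilde O(N/\lambda^2)$ clients and $O(\log\log N)$ rounds estimates every cell mass to within $O(\sqrt{\ell\mu_c/N}+\ell/N)$, with probability $1-\delta$. Here $\ell=O(\log(K/\delta))$. Up to logarithmic factors, this is the sampling error of $N$ unperturbed records.

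## 7. CONCLUSION

We studied the original breach requirement when the prior is unknown and data is collected in rounds. For every fixed number of rounds and polynomially small failure probability, we found the exponent of the largest possible gain over constant amplification. It rises from 1 towards 2, and each round halves the remaining distance. With polylogarithmically many rounds, the requirement is equivalent to $N$-amplification up to logarithmic factors. These factors are large, so the results are asymptotic.

Several questions remain open.

- With an unlimited number of rounds, we know only that the exponent of the gain lies between 2 and 3. What is it? Is the term $T\gamma$ in Statement 5 necessary for large $T$?
- Does Statement 7 hold for a constant failure probability $\delta$?
- What changes if a client may answer more than once?

## 8. REFERENCES

[1] R. Agrawal, R. Srikant, and D. Thomas. Privacy preserving OLAP. In *SIGMOD*, 2005.

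[2] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[3] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[4] J. Chai and T. K. Nayak. A criterion for privacy protection in data collection and its attainment via randomized response procedures. Research Report Statistics #2017-07, U.S. Census Bureau, 2017.

[5] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. In *EUROCRYPT*, 2019.

[6] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. In *FOCS*, 2013.

[7] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[8] V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS*, 2021.

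[9] L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund. Privacy mechanism design based on empirical distributions. arXiv:2509.22428, 2025.

[10] L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund. Contraction and statistical inference under privacy for uniformly bounded distributions. arXiv:2609.28297, 2026.

[11] B. Jiang, M. Li, and R. Tandon. Context-aware data aggregation with localized information privacy. In *IEEE CNS*, 2018.

[12] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

[13] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

[14] Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.

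[15] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

[16] V. Rastogi, D. Suciu, and S. Hong. The boundary between privacy and utility in data publishing. In *VLDB*, 2007.

[17] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund. Pointwise maximal leakage. *IEEE Transactions on Information Theory*, 69(12), 2023.

[18] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. In *USENIX Security*, 2017.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

Let $P_0$ be the law of a blank. For each bucket $b$, the set $h^{-1}(b)$ has law $P_0$. By (1), a client gives an answer other than $\bot$ and has the set $S$ recorded with probability

$$\frac BZ\,P_0(S)\Big(a+\lambda\sum_{c\in S}\mu_c\Big).$$

Note that $B\,P_0(S)\,\mathbf 1[c\in S]=P_0(S\mid c\in S)$. So a client's recorded set is a mixture. For each $c$, with probability $\lambda\mu_c/Z$, it is a blank with $c$ forced into it. Otherwise it is a blank.

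Imagine $n'$ clients, without truncation, and let $J_c$ count those for which $c$ is forced. The $J_c$ are independent Poisson variables with means $w\mu_c$. If $n'\le n$, then given the forced cells, the counts $n_c$ are independent, and $n_c-J_c$ is binomial with parameters $n-J_c$ and $1/B$. Also $\mathbf P[n'>n]\le e^{-n/6}\le e^{-\ell}$.

Now let $J$ be Poisson with mean $w\mu$, and let $\omega_1,\dots,\omega_n$ be independent bits of mean $1/B$. Put

$$U_\mu=\#\{i\le n:\ i\le J\text{ or }\omega_i=1\},\qquad Y_\mu=\frac{U_\mu-n/B}{w(1-1/B)}.$$

Part 1 follows from the previous paragraph.

For part 2, use the same bits $\omega_i$, and add to $J$ an independent Poisson variable with mean $w(\mu'-\mu)$. Each added unit raises $U$ by an amount that is nonnegative and has mean at most $1-1/B$.

For part 3, we have $w\mu\le n/2$, so $J\le n$ except with probability $e^{-\ell}$. In that case

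$$Y_\mu-\mu=\frac{J-w\mu}{w}+\frac{1}{w(1-1/B)}\sum_{J<i\le n}(\omega_i-1/B).$$

By Bernstein's inequality, $|J-w\mu|\le\sqrt{2\ell w\mu}+\ell$, and the last sum has absolute value at most $\sqrt{2\ell n/B}+\ell$. Each bound fails with probability at most $2e^{-\ell}$. Substituting $w=n\lambda/(2Z)$, and using $Z/\lambda\ge1$ and $B\ge2$, gives (2). □

### A.2 Proof of Statement 9

A $\gamma$-amplifying answer carries at most $\ln\gamma$ nats about a uniformly chosen $x^*$. The lower bound follows from Fano's inequality.

For the protocol, let $\lambda=(\rho_2-\rho_1)/8$, and let $h_1,h_2,\dots$ be public, independent, uniformly random Boolean functions on $V$. Put $b_0=\lceil C\log(d/\delta)\rceil$ for a large constant $C$. With $C$ large enough, all the exceptional events below have total probability at most $\delta$.

*Testing for a heavy point.* For each $j\le b_0$, estimate $m_j=\mathbf E_p\,h_j$ to within $\lambda/32$ from $O(\log(d/\delta))$ clients. Use the operator of Example 1 with $t=1$, which is $\lambda$-safe for every $p$. Stop unless every estimate is within $\lambda/16$ of 0 or 1. A point mass passes this test.

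Suppose no point has mass $1-\lambda$ or more. Then $\mathbf E[m_j(1-m_j)]=(1-\|p\|_2^2)/4\ge\lambda/4$. So each $j$ independently has $m_j(1-m_j)\ge\lambda/8$ with probability at least $\lambda/2$, and one such $j$ stops the protocol. We may therefore assume that $p(x^*)\ge1-\lambda$ for some $x^*$. Rounding the estimates gives $h_1(x^*),\dots,h_{b_0}(x^*)$.

*Extending the hash.* Suppose the server knows the first $b\ge b_0$ hash values of $x^*$. Let $S$ be the set of points that share them. By Markov's inequality, $p(S\setminus\{x^*\})\le2^{-b/2}$, except with probability $2^{-b/2}$. Put $b'=\lfloor b/4\rfloor$. A client whose record lies in $S$ sends its next $b'$ hash values with probability $\frac12$. In all other cases the client sends $b'$ uniform bits.

Relative to the uniform distribution, the likelihood of any answer is at least $\frac12$ at $x^*$. It equals 1 outside $S$, and it is at most $2^{b'}$ on $S$. So the posterior mass off $x^*$ is at most

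$$\frac{\lambda+2^{-b/4}}{(1-\lambda)/2}\le5\lambda .$$

The prior mass off $x^*$ is at most $\lambda$. Hence no property changes its probability by more than $5\lambda<\rho_2-\rho_1$, and there is no breach.

The correct string is sent with probability at least $7/16$, and each wrong string with probability at most $2^{-b'}+2^{-b/2}$. Among $O(\log(d/\delta))$ answers, the correct string is therefore the only one that repeats, outside an exceptional event. So the server learns the next $b'$ hash values of $x^*$.

After $O(\log d)$ such stages, $b\ge d+b_0$. Then $S=\{x^*\}$, except with probability $2^{-b_0}$. The total number of clients is $O(\log^2(d/\delta))$. □
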